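\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}

\title{Isolating a Direct Effect: A Classification of Regular Response Representations in Full-Rank Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation $f(Y)$ of a multivariate response \emph{isolates} the direct effect of a treatment $X$ if its law under interventions on $X$ and on the controls $Z$ does not depend on the value given to $Z$. We study this property in the non-separable model $Y=m(X,Z)+N$. Here $X$ is $q$-dimensional, $N$ is Gaussian with a fixed covariance $\Sigma$, and $m$ is a $C^1$ map whose Jacobian is onto on a dense set. Call $f:\R^d\to\R^q$ regular if it is Lipschitz and non-degenerate at infinity. We prove that a regular isolating representation exists if and only if the polynomials that ignore $Z$ on the noiseless response include $q$ independent ones and are stable under $\operatorname{tr}(\Sigma\nabla^2)$. In that case one polynomial statistic isolates the effect, and every measurable isolating statistic is a function of it. For $q=1$ this statistic is a linear form or a squared distance to an affine subspace. For $q=2$ it is linear, or consists of such a squared distance and one polynomial of degree $1,2,3,4$ or $6$. For $q=1$ the same conclusions hold for non-constant polynomial features, and for non-zero continuous features that vanish at infinity.
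\end{abstract}

\section{Introduction}

Direct effect analysis \citep{durand} summarises a multivariate response $Y$ by the projection $\mathbf w^\top Y$ in which the effect of a treatment $X$ is most visible, given confounders or mediators $Z$. Its guarantees concern linear projections in the additive model $Y=\mathbf b\phi(X)+\psi(Z)+N$ with Gaussian noise. Its authors leave open nonlinear representations, effects of $X$ and $Z$ that do not separate, and the information geometry of the problem.

These directions share a basic question. A representation is computed from $Y$ alone. To attribute a change in its law to the direct effect of $X$, one needs to know that no change in $Z$ could have produced it. In the additive model, a linear form that annihilates $\psi$ has this property. When $X$ and $Z$ interact, one may still be able to invert the noiseless mechanism, but noise passing through the inverse usually brings $Z$ back. For which mechanisms is there a function of the noisy response that isolates the direct effect, and which function is best?

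We answer both questions under three restrictions. The noise is additive and Gaussian. The treatment and the controls together can move the mean response in every direction. Existence is decided within the regular representations, which include full-rank linear maps, coordinates of bi-Lipschitz flows and non-degenerate ReLU networks. Although neither the mechanism nor the representation is assumed to be algebraic, the answer is algebraic.
\begin{itemize}
\item A regular isolating representation exists exactly when the noiseless polynomial invariants have full rank and are stable under the Laplacian of the noise (Theorem~\ref{thm:main}).
\item These invariants then determine every isolating statistic, regular or not. They are therefore optimal among isolating statistics for every criterion that obeys data processing, including Fisher information.
\item For treatments of dimension one or two, the possible invariants can be listed (Theorem~\ref{thm:scalar}, Corollary~\ref{cor:two}). In dimension one the list also covers features from Gaussian, Mat\'ern and polynomial kernels. In dimension two it contains cases that no group of isometries explains.
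\item If the model is additive, or the representation is part of an invertible encoder, only linear invariants occur (Corollary~\ref{cor:linear}).
\end{itemize}

The difficulty is that isolation is assumed at a single noise level, with no relation assumed between the fibres of $f$ and the sets swept out by the controls. We obtain one by conditioning on values of $f$ that occur only very far from the mean. Their rescaled log-probabilities converge to convex functions, whose lines of steepest ascent are straight and perpendicular to the effect of $Z$. Analyticity then turns this information from infinity into exact identities.

\section{Preliminary}

Let $\mathcal X\subset\R^q$ and $\mathcal Z\subset\R^r$ be non-empty open sets, with $q\ge1$ and $\mathcal Z$ connected. The response $Y\in\R^d$ follows the structural equation
\begin{equation}\label{eq:scm}
Y:=m(X,Z)+N,\qquad N\sim\mathcal N(0,\Sigma),\quad \Sigma\succ0,
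\end{equation}
where $m:\mathcal X\times\mathcal Z\to\R^d$ is $C^1$. If the treatment acts through a bottleneck $\phi$, then $X$ stands for the value of $\phi$. Under $do(X=x,Z=z)$ the response is $Y^{x,z}=m(x,z)+N$, whatever the causal relation between $X$ and $Z$. A quantity is \emph{free of $z$} if, for each $x$, it is the same for all $z$.

\begin{definition}[Isolation]
A Borel map $f$ from $\R^d$ to a Euclidean space \emph{isolates} the direct effect if the law of $f(Y^{x,z})$ is free of $z$.
\end{definition}

The criterion of \citep{durand} leads to this requirement when the controls are strong. Its optimal direction is $(\Sigma+\Sigma_\psi)^{-1}\mathbf b$, where $\Sigma_\psi$ is the covariance of $\psi(Z)$. If $\ker\Sigma_\psi$ is spanned by $\mathbf w$ and $\mathbf w^\top\mathbf b\ne0$, then $(\Sigma+\lambda\Sigma_\psi)^{-1}\mathbf b$ tends to a non-zero multiple of $\mathbf w$ as $\lambda\to\infty$.

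A linear representation of rank $q$ ignores $d-q$ directions of the mean. We ask the same of a nonlinear one.

\begin{assumption}[Full rank]\label{ass:rank}
The Jacobian $(\partial_xm,\partial_zm)$ has rank $d$ on a dense subset of $\mathcal X\times\mathcal Z$.
\end{assumption}

\subsection{Introductory example}\label{sec:example}

Let $m(x,z)=x(\cos z,\sin z)^\top$ with $x>0$. The treatment sets the strength of a pattern and the control sets its phase. No non-zero linear form isolates the effect. If $\Sigma=I$, then $|Y|$ does, because $|Y^{x,z}|^2$ is $\chi^2_2$ with non-centrality $x^2$.

Now let $\Sigma=\operatorname{diag}(4,1/2)$. The norm still recovers $x$ without noise, but its law depends on $z$. One might expect a more flexible feature to correct this. Theorem~\ref{thm:scalar} shows that no unbounded Lipschitz function, no non-constant polynomial and no non-zero element of a Gaussian reproducing kernel Hilbert space (RKHS) can do so.

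\subsection{Related work}

\textbf{Representations of effects:} Wibisono and Wang \citep{wibisono} learn features of an outcome that maximise a treatment contrast. Invariance under interventions on other factors is the notion of disentanglement studied in \citep{suter}. Independence from a nuisance parameter is the training objective in \citep{louppe}. We determine when this objective can be met exactly.

\textbf{Elimination of nuisance parameters:} An isolating statistic is what Basu \citep{basu} calls oriented to the parameter of interest. Group invariance supplies such statistics, and in a boundedly complete family a test with invariant power is almost invariant \citep[Ch.~6]{lehmann}. The optimality part of Theorem~\ref{thm:main} is a version of this fact without a group. Linnik \citep{linnik} studied similar tests by complex analysis. We know of no earlier converse that derives the structure of a Gaussian model from the existence of an oriented statistic.

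\textbf{Isoparametric geometry:} Level surfaces of a solution of the heat equation that remain level surfaces at all times are known to be rigid \citep{sakaguchi,magnanini}. Our hypothesis concerns one time only. Closed singular Riemannian foliations of spheres are algebraic \citep{lytchak}. Mendes and Radeschi \citep{mendes} introduced Laplacian algebras, which are polynomial algebras that contain $|y|^2$ and are stable under $\Delta$, and related them to equidistant decompositions of spheres. These works start from equidistance or from Laplacian stability, whereas we must derive such properties. Two of our steps adapt ideas from this literature. Lemma~\ref{lem:laplace} controls curvature through focal points, as in \citep{wang,alexandrino}. Lemma~\ref{lem:centre} locates a centre through convexity, as in \citep{boltner}. We prove both in full.

\section{Representation Framework}

\subsection{Regular representations}

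If $f$ is Lipschitz, the maps $y\mapsto f(Ry)/R$ have locally uniform limits along sequences $R\to\infty$. We call these limits \emph{blow-downs}.

\begin{definition}[Regularity]
A map $f:\R^d\to\R^q$ is \emph{regular} if it is Lipschitz and the range of some blow-down has positive Lebesgue measure.
\end{definition}

Linear maps of rank $q$ are regular, as are any $q$ coordinates of a bi-Lipschitz homeomorphism of $\R^d$. The blow-down of a ReLU network is the same network without its biases. The network is thus regular when its bias-free version has rank $q$ on one linear piece. Functions of isolating statistics are isolating, so an injective output transformation, such as a sigmoid, changes nothing below.

\subsection{Polynomial representations}

Define the algebra of noiseless invariants and the Laplacian of the noise by
\[
\A_m=\{a\in\R[y_1,\dots,y_d]:\ a(m(x,z))\text{ is free of }z\},\qquad \Delta_\Sigma=\operatorname{tr}(\Sigma\nabla^2).
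\]
The \emph{rank} of $\A_m$ is the largest number of its elements whose gradients are linearly independent at some point. By Hilbert's basis theorem, finitely many differences $a_j(y)-a_j(y')$ generate the same ideal as all the differences $a(y)-a(y')$ with $a\in\A_m$. Put $T=(a_1,\dots,a_J)$. Then $T(y)=T(y')$ exactly when all of $\A_m$ agrees at $y$ and $y'$. We identify polynomial maps that have the same fibres.

\begin{proposition}[Stable algebras]\label{prop:stable}
Suppose that $\Delta_\Sigma\A_m\subset\A_m$.
\begin{enumerate}
\item $T$ isolates the direct effect. This remains true for any noise $N$ such that $\Sigma^{-1/2}N$ is spherically symmetric.
\item There are a subspace $V\subset\R^d$, with orthogonal projector $\Pi$, and a point $c\in V$ such that, writing
\begin{equation}\label{eq:tilde}
\tilde y=\Pi\Sigma^{-1/2}y-c,
\end{equation}
the algebra $\A_m$ contains $|\tilde y|^2$ and is spanned by homogeneous polynomials in $\tilde y$.
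\end{enumerate}
\end{proposition}

This proposition is elementary. Our main result is its converse.

\section{Theoretical guarantees}

Throughout this section we assume model \eqref{eq:scm} and Assumption~\ref{ass:rank}. The proofs are in Sec.~\ref{sec:proofs} of the supplementary material.

\subsection{Existence and optimality}

\begin{theorem}[Classification]\label{thm:main}
The following conditions are equivalent.
\begin{enumerate}
\item[(a)] Some regular $f:\R^d\to\R^q$ isolates the direct effect.
\item[(b)] $\A_m$ has rank $q$ and $\Delta_\Sigma\A_m\subset\A_m$.
\end{enumerate}
When they hold, $T$ isolates the direct effect, and every isolating Borel map is almost everywhere a Borel function of $T$. So is every bounded Borel $h$ for which $\E h(Y^{x,z})$ is free of $z$. For continuous maps the factorisation holds everywhere.
\end{theorem}

In particular, a regular representation that isolates at one Gaussian noise level does so at every level $\sigma^2\Sigma$, including $\sigma=0$. It also isolates under every elliptical noise of shape $\Sigma$. When (b) fails, uniformly regular encoders cannot even approach isolation.

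\begin{corollary}[Approximate isolation]\label{cor:approx}
Suppose that (b) fails, and let $\ell,\kappa>0$. There is $\delta>0$ such that every $\ell$-Lipschitz $f:\R^d\to\R^q$ with $\operatorname{vol}f(\{|y|\le R\})\ge\kappa R^q$ for all $R\ge1$ satisfies
\[
\sup_{x,z,z'}d_{\mathrm{TV}}\big(f(Y^{x,z}),f(Y^{x,z'})\big)\ge\delta .
\]
\end{corollary}

There is also a local obstruction in terms of Fisher information. Let $\Pi_{x,z}$ be the orthogonal projector onto the range of $\Sigma^{-1/2}\partial_zm$. The efficient information for $x$, with $z$ unknown, is
\[
I(x,z)=\partial_xm^\top\Sigma^{-1/2}(I-\Pi_{x,z})\Sigma^{-1/2}\partial_xm .
\]

\begin{corollary}[Efficient information]\label{cor:fisher}
If (a) holds, then $I(x,z)$ agrees with a function of $x$ alone on an open dense subset of $\mathcal X\times\mathcal Z$.
\end{corollary}

In the anisotropic example of Sec.~\ref{sec:example}, $I(x,z)=(4\cos^2z+\frac12\sin^2z)^{-1}$.

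\subsection{Form of the optimal representation}

For a scalar treatment, regularity can be relaxed considerably. An \emph{event} of $f$ is the preimage under $f$ of a Borel set.

\begin{theorem}[Scalar treatment]\label{thm:scalar}
Let $q=1$. Suppose that $f$ isolates the direct effect and satisfies one of the following conditions.
\begin{enumerate}
\item[(i)] $f$ is real-valued and unbounded, and its Lipschitz constant on $\{|y|\le R\}$ is at most $e^{o(R^2)}$.
\item[(ii)] $f$ has two disjoint bounded events of positive Lebesgue measure.
\end{enumerate}
Then the conditions of Theorem~\ref{thm:main} hold, and either $T(y)=\mathbf w^\top y$, or $T(y)=|\tilde y|^2$ with $\dim V\ge2$.
\end{theorem}

Condition (i) covers every regular feature and every non-constant polynomial. Condition (ii) requires no smoothness. It covers every non-zero continuous function that vanishes at infinity, and hence every non-zero element of a Gaussian or Mat\'ern RKHS on $\R^d$.

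For $q=2$ we need one more notion. A \emph{Cartan--M\"unzner polynomial} is a homogeneous polynomial $F$ of degree $n$, in at least three variables, such that $|\nabla F|^2=n^2|y|^{2n-2}$ and $\Delta F$ is a constant multiple of $|y|^{n-2}$. We also require its restriction to the unit sphere to be non-constant with connected level sets.

\begin{corollary}[Two-dimensional treatment]\label{cor:two}
Let $q=2$ and suppose that (a) holds. Then either $T$ is linear of rank two, or $T(y)=(|\tilde y|^2,F(\tilde y))$ for a Cartan--M\"unzner polynomial $F$ of degree $1,2,3,4$ or $6$. Every Cartan--M\"unzner polynomial arises from some model.
\end{corollary}

The restriction on the degree comes from M\"unzner's theorem \citep{munzner}. There are quartic examples whose level sets on the sphere are not orbits of any group of isometries \citep{ozeki,fkm}. Group invariance therefore does not account for all isolating representations.

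\begin{corollary}[Linear cases]\label{cor:linear}
Let $f$ be regular and isolating. Suppose either that $m(x,z)=\mathbf Bx+\psi(z)$, or that $f$ consists of $q$ coordinates of a homeomorphism of $\R^d$. Then $T(y)=\mathbf W^\top y$ for a $d\times q$ matrix $\mathbf W$. Thus $f$ is a function of $\mathbf W^\top y$, and $\mathbf W^\top m(x,z)$ is free of $z$.
\end{corollary}

\subsection{Testing the size of a direct effect}

In the setting of Theorem~\ref{thm:scalar}, put $\tau(x)=T(m(x,z))$. The law of $T(Y^{x,z})$ is either $\mathcal N(\tau(x),\mathbf w^\top\Sigma\mathbf w)$ or $\chi^2_{\dim V}$ with non-centrality $\tau(x)$.

\begin{corollary}[Optimal test]\label{cor:test}
In that setting, fix $x_0\in\mathcal X$ and a level $\alpha$. For testing $\tau(x)\le\tau(x_0)$ against $\tau(x)>\tau(x_0)$, the size-$\alpha$ test that rejects for large $T(Y)$ is uniformly most powerful among level-$\alpha$ tests, randomised or not, whose power is free of $z$.
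\end{corollary}

\section{Conclusion}

In full-rank models with additive Gaussian noise, the existence of a regular representation that isolates the direct effect is decided by a condition on polynomials. When the condition holds, a single polynomial statistic is optimal among all isolating statistics. In additive models that statistic is linear, so nonlinear isolation in this class needs an interaction between treatment and controls.

These are population results, and we do not address the estimation of $T$. Three cases remain unclassified: rank-deficient models, non-regular representations for $q\ge2$, and scalar features that satisfy neither condition of Theorem~\ref{thm:scalar}, such as periodic ones. Sec.~\ref{sec:limits} shows that the statements do not extend unchanged to any of these cases in full.

\newpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Further details on the assumptions}\label{sec:limits}

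In the following examples $\Sigma=I$.

\paragraph{Full rank.} Let $m(x,z)=(x\cos z,\ x\sin z/\sqrt2,\ 0)^\top$. The two maps $f_\pm(y)=|(y_1\pm y_3,\sqrt2y_2)|$ are regular and isolating. However, $f_+^2-f_-^2=4y_1y_3$ has second moment $16(1+x^2\cos^2z)$, so no isolating statistic determines both. Also $y_1y_3^2\in\A_m$, while its Laplacian $2y_1$ is not in $\A_m$.

\paragraph{Regularity.} Write $y=(\zeta,y_3)\in\C\times\R$ and let $m(x,z)=(e^{iz}x,z)$ with $x\in\C$ and $z\in\R$, so that $q=2$. The map $\zeta e^{-iy_3}$ isolates the effect, but it is not Lipschitz. Its quotient by $1+|\zeta|^2$ is isolating and Lipschitz, but has zero blow-down. An invariant polynomial is $2\pi$-periodic in $y_3$, and it follows that $\A_m=\R[|\zeta|^2]$. Neither map is a function of $T$, so both parts of the definition are needed.

\paragraph{Two events.} Let $A$ be a square in the plane and $u(\mu)=P(\mu+N\in A)$. Near a point where $\nabla u\ne0$, choose a chart $m$ with $u(m(x,z))=x$. Then $1_A$ isolates the effect, but it is a function of neither a linear form nor a distance. One bounded event is therefore not enough in Theorem~\ref{thm:scalar}(ii).

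\section{Proofs}\label{sec:proofs}

Replacing $Y$ by $\Sigma^{-1/2}Y$, we take $\Sigma=I$. Let $\gamma$ be the law of $N$, and put
\[
P_th(\mu)=\E h(\mu+\sqrt tN),\qquad \Gamma(u,v)=\nabla u^\top\nabla v .
\]
For bounded Borel $h$, the function $P_th(\mu)$ is entire in $\mu$, is real-analytic in $(t,\mu)\in(0,\infty)\times\R^d$, and satisfies $\partial_tP_th=\frac12\Delta P_th$. All algebras contain the constants.

\subsection{Auxiliary lemma}

\begin{lemma}[Averaging]\label{lem:average}
Let $\A$ be an algebra of real-analytic functions on $\R^d$ with $\Delta\A\subset\A$. Suppose that $v(\mu)=v(\mu')$ for all $v\in\A$. Then for every spherically symmetric $\varepsilon$ and every sequence $(v_j)$ in $\A$, the sequences $(v_j(\mu+\varepsilon))_j$ and $(v_j(\mu'+\varepsilon))_j$ have the same law.
\end{lemma}

\begin{proof}
Let $S$ be uniform on the unit sphere and $v\in\A$. The function $s\mapsto\E v(\mu+sS)$ is analytic on $\R$. By rotation invariance, its odd Taylor coefficients at zero vanish and its even ones are universal multiples of $\Delta^jv(\mu)$. Hence $\E v(\mu+sS)=\E v(\mu'+sS)$ for all $s$. Apply this to monomials in the $v_j$. The law of a bounded random vector is determined by its moments, so the claim holds for $\varepsilon=sS$. The general case is a mixture over $s$.
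\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Part 1 is Lemma~\ref{lem:average} with $\mu=m(x,z)$ and $\mu'=m(x,z')$.

For part 2 we use the higher products $\Gamma_j(a,b)=\langle\nabla^ja,\nabla^jb\rangle$, as in \citep{mendes}. They preserve $\A_m$, because $\Gamma_0(a,b)=ab$ and
\[
2\Gamma_{j+1}(a,b)=\Delta\Gamma_j(a,b)-\Gamma_j(\Delta a,b)-\Gamma_j(a,\Delta b).
\]
Let $V^\perp$ be the space of directions along which the top-degree part of every $a\in\A_m$ is constant. If $\deg a=n\ge1$, then $\Gamma_{n-1}(a,a)$ is a sum of squares of affine functions. The kernel of its quadratic part consists of the directions along which the top-degree part of $a$ is constant. Summing finitely many of these polynomials and subtracting a constant gives $(y-c)^\top M(y-c)\in\A_m$, with $M\succeq0$, $\ker M=V^\perp$ and $c\in V$. Applying $\Gamma$ repeatedly replaces $M$ by any of its positive powers. As $\Pi$ is a linear combination of these powers, $|\tilde y|^2\in\A_m$.

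The operator $a\mapsto\frac12\Gamma(|\tilde y|^2,a)=\tilde y^\top\nabla a$ now preserves $\A_m$. Hence so does taking components that are homogeneous in $\tilde y$, in the coordinates $(\tilde y,y-\Pi y)$. Consider such a component, of degree $j$ in $\tilde y$. Its top-degree part does not involve $y-\Pi y$, so its total degree is $j$. It therefore does not involve $y-\Pi y$ at all.
\end{proof}

\subsection{The directions to which a representation responds}

Fix a Borel map $f$ and let $\mathcal U=\{P_1(g\circ f):g\text{ bounded and Borel}\}$. Let $k$ be the largest number of elements of $\mathcal U$ with linearly independent gradients at some point. Fix such elements $U=(u_1,\dots,u_k)$ and put
\[
\omega=\nabla u_1\wedge\dots\wedge\nabla u_k,\qquad \Omega=\{\omega\ne0\},\qquad \D(\mu)=\operatorname{span}_i\nabla u_i(\mu),
\]
with $\omega=1$ if $k=0$. By analyticity, $\Omega$ is open and dense. A \emph{leaf} is a connected component of a level set of $U$ in $\Omega$. It is a manifold with normal spaces $\D(\mu)$. Define
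\[
\B=\{v\text{ real-analytic on }\R^d:\ \nabla v\wedge\omega\equiv0\}.
\]
This is the algebra of analytic functions that are constant on every leaf. It contains $\mathcal U$ because $k$ is maximal. To prove $v\in\B$, it suffices to check $\nabla v\wedge\omega=0$ on a non-empty open set.

\begin{lemma}\label{lem:model}
Under Assumption~\ref{ass:rank}, if $f$ isolates the direct effect, then $k\le q$. If moreover $k=q$, there is an open dense set $\mathcal R\subset\mathcal X\times\mathcal Z$ on which $m\in\Omega$ and $\operatorname{range}\partial_zm=\D(m)^\perp$. In that case an analytic $v$ belongs to $\B$ if and only if $v\circ m$ is free of $z$.
\end{lemma}

\begin{proof}
The Jacobian is onto on an open dense set, and $m$ is an open map there. The intersection $\mathcal R$ of this set with $m^{-1}(\Omega)$ is thus open and dense. On $\mathcal R$ the range of $\partial_zm$ has dimension at least $d-q$. It is orthogonal to $\D(m)$, because $U\circ m$ is free of $z$. This proves the first two claims.

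If $v\in\B$, then $\partial_z(v\circ m)$ vanishes on $\mathcal R$, hence everywhere, and $\mathcal Z$ is connected. Conversely, if $v\circ m$ is free of $z$, then $\nabla v\in\D$ on the open set $m(\mathcal R)$.
\end{proof}

\subsection{Remote events}

Call $\eta\in\R^d$ an \emph{escape vector} at $\mu$ if it is a subgradient at $\mu$ of a convex, $|\eta|$-Lipschitz function $H$ that is the pointwise limit of a sequence in $\B$. The escape vectors at $\mu$ form a cone $\mathcal E(\mu)$.

\begin{lemma}\label{lem:line}
If $\eta\in\mathcal E(\mu)$, then $\eta\wedge\omega(\mu+t\eta)=0$ for all $t\in\R$. In particular, $\mathcal E(\mu)\subset\D(\mu)$ for $\mu\in\Omega$.
\end{lemma}

\begin{proof}
For $t\ge0$, the subgradient inequality and the Lipschitz bound give $H(\mu+t\eta)=H(\mu)+t|\eta|^2$. Hence $\eta$ is also a subgradient at $\mu_t=\mu+t\eta$. Suppose that $\mu_t\in\Omega$. The function $H$ is constant on the leaf through $\mu_t$, so $\eta^\top(y-\mu_t)\le0$ on that leaf. Thus $\eta$ is normal to the leaf at $\mu_t$. This proves the identity for $t\ge0$, and analyticity in $t$ gives the rest.
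\end{proof}

\begin{lemma}[Existence of escape vectors]\label{lem:escape}
Let $A_n$ be events of $f$, let $R_n\to\infty$ and let $\rho>0$. Let $K$ be the set of subsequential limits of sequences $y_n\in A_n/R_n$. Suppose that
\[
K\subset\{|y|\ge\rho\},\qquad \gamma(A_n)\ge\exp\big(-(\rho^2+o(1))R_n^2/2\big).
\]
Then $\mathcal E(\mu)\cap K\ne\emptyset$ for every $\mu\in\R^d$.
\end{lemma}

\begin{proof}
Put
\[
\Lambda_n(\mu)=\int_{A_n}e^{\mu^\top y}\gamma(dy)=e^{|\mu|^2/2}P_11_{A_n}(\mu),\qquad H_n=\frac1{R_n}\log\frac{\Lambda_n}{\Lambda_n(0)} .
\]
Fix $\mu$ and $\delta>0$. The region $|y|>(\rho+\delta)R_n$ contributes at most $\exp(-((\rho+\delta)^2+o(1))R_n^2/2)$ to $\Lambda_n(\mu)$. Its complement contributes at least $(1-o(1))e^{-(\rho+\delta)R_n|\mu|}\gamma(A_n)$. Therefore
\begin{equation}\label{eq:trunc}
\Lambda_n(\mu)=(1+o(1))\int_{A_n\cap\{|y|\le(\rho+\delta)R_n\}}e^{\mu^\top y}\gamma(dy).
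\end{equation}
It follows that $\limsup_n|H_n(\mu)-H_n(\mu')|\le\rho|\mu-\mu'|$ for all $\mu,\mu'$. The $H_n$ are convex and vanish at zero, so a subsequence converges to a convex $\rho$-Lipschitz function $H$. Since $H_n-|\cdot|^2/(2R_n)\in\B$, the function $H$ is a pointwise limit of elements of $\B$.

Let $\nu_n$ be the law of $(\mu+N)/R_n$ given $\mu+N\in A_n$. By \eqref{eq:trunc}, a further subsequence converges weakly to a law supported in $\{|y|\le\rho\}$. Let $\eta$ be a point of its support. Then $\eta\in K$, so $|\eta|=\rho$. Every ball around $\eta$ has $\nu_n$-mass bounded away from zero for large $n$. Hence, for every $v\in\R^d$,
\[
H(\mu+v)-H(\mu)=\lim_n\frac1{R_n}\log\int e^{R_nv^\top y}\nu_n(dy)\ge v^\top\eta .
\]
Thus $\eta\in\mathcal E(\mu)$.
\end{proof}

The next two subsections assume the following property:
\begin{equation}\label{eq:E}
k\ge1,\text{ and for every }\mu\in\Omega,\ \mathcal E(\mu)\text{ is not a Lebesgue null subset of }\D(\mu).\tag{E}
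\end{equation}

\subsection{Stability under the Laplacian}

\begin{lemma}\label{lem:laplace}
Assume \eqref{eq:E}. Let $u,v\in\B$ and $\Phi_t(\mu)=\mu+t\nabla u(\mu)$. Then $\Gamma(u,v)$ and $\Delta u$ belong to $\B$. For every $t\in\R$, so do $v\circ\Phi_t$ and all its derivatives in $t$.
\end{lemma}

\begin{proof}
Fix $\mu\in\Omega$ and $t\in\R$. The map $\eta\mapsto\eta\wedge\omega(\mu+t\eta)$ is analytic on $\D(\mu)$. By Lemma~\ref{lem:line} and \eqref{eq:E}, it vanishes on a set that is not null. Hence
\begin{equation}\label{eq:H}
\eta\wedge\omega(\mu+t\eta)=0\qquad\text{for all }\mu\in\Omega,\ \eta\in\D(\mu),\ t\in\R .
\end{equation}

\emph{Step 1: inner products of gradients.} Take $\eta=\nabla u(\mu)$. By \eqref{eq:H} and $u\in\B$,
\[
(\nabla u(\mu+t\eta)-\eta)\wedge\omega(\mu+t\eta)=0 .
\]
Dividing by $t$ and letting $t\to0$ gives $(\nabla^2u\,\nabla u)\wedge\omega=0$. Thus $|\nabla u|^2\in\B$, and $\Gamma(u,v)\in\B$ by polarisation.

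\emph{Step 2: transport along lines.} A point of $\Omega$ has a neighbourhood on which every element of $\B$ is an analytic function of $U$. There, write $u=a(U)$ and $\Gamma(u_i,u_j)=G_{ij}(U)$. For $\mu$ near this point and small $t$, put $\xi(t)=U(\Phi_t\mu)$. By \eqref{eq:H} we can write
\[
\nabla u(\mu)=\sum_ip_i(t)\nabla u_i(\Phi_t\mu).
\]
Then $\dot\xi=G(\xi)p$. Differentiating the display in $t$ gives
\[
0=\sum_l\dot p_l\nabla u_l+\sum_{i,j}p_ip_j\nabla^2u_i\nabla u_j
=\sum_l\Big(\dot p_l+\tfrac12p^\top\partial_lG(\xi)p\Big)\nabla u_l .
\]
So $(\xi,p)$ solves an autonomous differential equation with initial value $(U(\mu),\nabla a(U(\mu)))$. By uniqueness, $U(\Phi_t\mu)$ depends on $\mu$ only through $U(\mu)$, and hence so does $v(\Phi_t\mu)$. The expression $\nabla(v\circ\Phi_t)\wedge\omega$ is analytic on $\R\times\R^d$ and vanishes on an open set. It therefore vanishes identically, together with its derivatives in $t$.

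\emph{Step 3: the Hessian spectrum.} Fix a leaf $L$. By Steps 1 and 2,
\[
\chi(t)=\det\big[\Gamma(u_i\circ\Phi_t,u_j\circ\Phi_t)(\mu)\big]_{i,j}
\]
is the same for all $\mu\in L$. It is analytic in $t$ and $\chi(0)>0$, so it has at most countably many zeros. We claim that if $\chi(t)\ne0$, then $D\Phi_t(\mu)=I+t\nabla^2u(\mu)$ is invertible for every $\mu\in L$.

Suppose that $D\Phi_t(\mu)w=0$. Then $w$ is orthogonal to the vectors $\nabla(u_i\circ\Phi_t)(\mu)$, which form a basis of $\D(\mu)$. So $w$ is tangent to $L$. By the chain rule, $\chi(t)\ne0$ also gives $\Phi_t(L)\subset\Omega$. Thus, by \eqref{eq:H}, $\nabla u=\sum_ip_i\,(\nabla u_i)\circ\Phi_t$ on $L$, with coefficients determined by
\[
\partial_t(u_j\circ\Phi_t)=\sum_ip_i\,\Gamma(u_i,u_j)\circ\Phi_t,\qquad j=1,\dots,k .
\]
The left side and the invertible matrix on the right are constant on $L$, so the $p_i$ are constant on $L$. The smooth map $y\mapsto y-t\sum_ip_i\nabla u_i(y)$ is then a left inverse of $\Phi_t$ on $L$. This forces $w=0$ and proves the claim.

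For $\mu\in L$, every non-zero eigenvalue of $\nabla^2u(\mu)$ therefore equals $-1/t$ for a zero $t$ of $\chi$. The ordered eigenvalues are continuous on the connected set $L$ and take at most countably many values, so they are constant. Their sum $\Delta u$ is thus constant on every leaf.
\end{proof}

\subsection{Polynomial structure}

\begin{lemma}\label{lem:centre}
Assume \eqref{eq:E}. Every entire function in $\B$ is the sum of a series of polynomials in $\B$, which converges locally uniformly together with its derivatives.
\end{lemma}

\begin{proof}
Let $V$ be the span of the spaces $\D(\mu)$ for $\mu\in\Omega$. All elements of $\B$ are invariant under translation by $V^\perp$, so we regard them as functions on $V$ and work in $V$. The main task is to find $c$ with $|\cdot-c|^2\in\B$.

By \eqref{eq:E}, finitely many escape vectors $\eta_j$, possibly at different points, span $V$. Let $H_j$ be their convex functions. Let $V_0$ be the space of vectors $v$ for which $y\mapsto v^\top y$ belongs to $\B$, and let $\Pi_0$ project onto it. Put
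\[
C=\{y:\ H_j(y)\le H_j(0)+1\text{ for all }j,\ \ |\Pi_0y|\le1\}.
\]
This is a closed convex neighbourhood of zero. Its indicator is a Borel function of countably many elements of $\B$. By Lemmas~\ref{lem:laplace} and \ref{lem:average}, $P_t1_C$ is constant on leaves. With $Y_t=\mu+\sqrt tN$, this gives
\begin{equation}\label{eq:bary}
\E[Y_t\mid Y_t\in C]-\mu=t\nabla\log P_t1_C(\mu)\in\D(\mu)\qquad(\mu\in\Omega,\ t>0).
\end{equation}

Suppose that $C$ is unbounded. Its recession cone $C_\infty=\bigcap_{t>0}C/\sqrt t$ then contains a unit vector $e$. Every $v\in C_\infty$ satisfies $v\perp V_0$ and $\eta_j^\top v\le0$ for all $j$. Since the $\eta_j$ span $V$, we have $\sum_j\eta_j^\top v<0$ for every non-zero $v\in C_\infty$.

Let $\nu_t$ be the standard Gaussian law conditioned on $C/\sqrt t$. This set is star-shaped about zero, so polar coordinates show that $|y|$ under $\nu_t$ is stochastically smaller than $|N|$. Along a sequence $t\to\infty$, the $\nu_t$ therefore converge to a law $\nu$ on $C_\infty$, and all their exponential moments stay bounded. Translation by $3e$ maps $C/\sqrt t$ into itself, so
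\[
\nu_t(|y-3e|\le1)\ge e^{-8}\nu_t(|y|\le1).
\]
Hence $\nu$ is not the point mass at zero, and its mean $v$ is a non-zero element of $C_\infty$.

The law of $Y_t/\sqrt t$ given $Y_t\in C$ has density proportional to $e^{\mu^\top y/\sqrt t}$ with respect to $\nu_t$. Its mean thus tends to $v$ for every $\mu$. Dividing \eqref{eq:bary} by $\sqrt t$ gives $v\in\D(\mu)$ for all $\mu\in\Omega$, that is, $v\in V_0$. This contradicts $v\perp V_0$.

So $C$ is bounded. Let $c$ be its centroid. Letting $t\to\infty$ in \eqref{eq:bary} gives $c-\mu\in\D(\mu)$, so $u=\frac12|\cdot-c|^2\in\B$. By Lemma~\ref{lem:laplace} with this $u$, for each $v\in\B$ the function $v(c+\lambda(\cdot-c))$ and all its derivatives in $\lambda$ belong to $\B$. At $\lambda=0$ these derivatives are non-zero multiples of the homogeneous terms of the Taylor series of $v$ at $c$. That series converges as required when $v$ is entire.
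\end{proof}

\subsection{The classification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Condition (a) implies \eqref{eq:E} and $k=q$.} Let $f$ be $\ell$-Lipschitz. Choose $R_n\to\infty$ such that $f_n=f(R_n\cdot)/R_n$ converges to a blow-down $f_\infty$ whose range has positive measure. Fix $s\ne0$ in this range, and let $y^*$ be a point of smallest norm $\rho$ in $f_\infty^{-1}(s)$. Since $f_\infty(0)=0$, we have $\rho>0$. Define
\[
A_n=\{y:\ |f(y)/R_n-s|\le|f_n(y^*)-s|+\ell/R_n\}.
\]
This event of $f$ contains the unit ball around $R_ny^*$, which gives the probability bound in Lemma~\ref{lem:escape}. The limit set $K$ lies in $f_\infty^{-1}(s)$, and so in $\{|y|\ge\rho\}$. The lemma yields $s\in f_\infty(\mathcal E(\mu))$ for every $\mu$.

For $\mu\in\Omega$, the Lipschitz map $f_\infty$ thus sends $\mathcal E(\mu)\subset\D(\mu)$ onto a subset of $\R^q$ that is not null. By Lemma~\ref{lem:model}, $\dim\D(\mu)=k\le q$. This is possible only if $k=q$ and $\mathcal E(\mu)$ is not null in $\D(\mu)$.

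\emph{For isolating $f$, \eqref{eq:E} and $k=q$ imply (b).} By Lemma~\ref{lem:model}, $\A_m$ is the set of polynomials in $\B$. It is stable under $\Delta$ by Lemma~\ref{lem:laplace}. Lemma~\ref{lem:centre}, applied to $u_1,\dots,u_q$, shows that
\begin{equation}\label{eq:span}
\operatorname{span}\{\nabla a(\mu):a\in\A_m\}=\D(\mu)\qquad(\mu\in\Omega).
\end{equation}
Hence $\A_m$ has rank $q$.

\emph{Optimality.} Proposition~\ref{prop:stable} shows that $T$ isolates the effect. Let $h$ be bounded and Borel with $\E h(Y^{x,z})$ free of $z$. Then $P_1h\in\B$ by Lemma~\ref{lem:model}, so $\Delta^jP_1h\in\B$ for all $j$. For each $\mu$, the analytic function $t\mapsto\nabla P_th(\mu)\wedge\omega(\mu)$ thus vanishes to infinite order at $t=1$. Hence $P_th\in\B$ for all $t>0$.

By Lemma~\ref{lem:centre}, $P_th$ is constant on the fibres of $T$. Write $P_th=F_t\circ T$. The function $F_t$ is Borel on $T(\R^d)$, because $\{F_t\le s\}=T(\{P_th\le s\})$ is $\sigma$-compact. Finally, $P_{1/n}h\to h$ almost everywhere, and everywhere if $h$ is continuous. So $h=(\limsup_nF_{1/n})\circ T$ in the same sense. For an isolating map, apply this to the arctangent of each coordinate.

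\emph{Condition (b) implies (a).} By Proposition~\ref{prop:stable}, we can choose homogeneous polynomials $a_1=|\tilde y|^2,a_2,\dots,a_q$ in $\A_m$ whose gradients are independent at some point. Put $f_j=a_j/|\tilde y|^{\deg a_j-1}$, with $f_j=0$ where $\tilde y=0$. As a function of $\tilde y$, the map $f$ is positively homogeneous of degree one and smooth away from zero, hence Lipschitz. Its blow-down is the same map with $c$ replaced by zero, and it has rank $q$ somewhere. So $f$ is regular. It isolates the effect by Lemma~\ref{lem:average}.
\end{proof}

From now on $V$ and $\tilde y$ are as in \eqref{eq:tilde}. By \eqref{eq:span}, $\D(\mu)\subset V$. If $\dim V=q$, then $\D(\mu)=V$ on $\Omega$, so every linear form on $V$ belongs to $\A_m$. Under (a), therefore,
\begin{equation}\label{eq:lin}
\dim V\ge q,\quad\text{and}\quad T(y)=\Pi y\ \text{ if }\dim V=q .
\end{equation}

\subsection{Scalar treatment}

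Besides Hadamard's factorisation theorem, we use four classical facts.
\begin{itemize}
\item[(F1)] If $u_1,u_2$ are non-constant entire functions on $\C^d$ with $du_1\wedge du_2=0$, then $u_j=g_j\circ\theta$, where $\theta$ is a holomorphic map to a Riemann surface and the $g_j$ are holomorphic \citep{stein}. After lifting to the universal cover, this surface is $\C$: Liouville's theorem excludes the disc and the sphere.
\item[(F2)] If an entire function on $\C$ takes each of two finite values $O(R)$ times in $\{|t|\le R\}$, its order is at most one. This follows from Nevanlinna's second main theorem \citep{hayman}.
\item[(F3)] If $g$ and $\vartheta$ are entire, $\vartheta$ is transcendental and $g\circ\vartheta$ has finite order, then $g$ has order zero \citep{polya}.
\item[(F4)] A non-constant entire $g$ of order less than $1/2$ satisfies $\limsup_{R\to\infty}\min_{|w|=R}|g(w)|=\infty$. This is Wiman's theorem \citep[Ch.~3]{boas}.
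\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
\emph{Case (i).} We may assume that $M(R)=\max_{|y|\le R}f(y)\to\infty$. There are then integers $R_n\to\infty$ with $M(R_n+1)-M(R_n)\ge R_n^{-2}$. The event $A_n=\{f>M(R_n)\}$ avoids $\{|y|\le R_n\}$. It contains a ball of radius $e^{-o(R_n^2)}$ around a maximiser of $f$ on $\{|y|\le R_n+1\}$. Lemma~\ref{lem:escape} with $\rho=1$ shows that every $\mathcal E(\mu)$ contains a half-line. Since $k\le1$, we obtain $k=1$ and \eqref{eq:E}. The proof of Theorem~\ref{thm:main} now gives (b).

\emph{Case (ii).} Let $A_1,A_2$ be the two events and put
\[
u_j(\mu)=P_11_{A_j}(\mu)=e^{-\mu^\top\mu/2}E_j(\mu),\qquad E_j(\mu)=\int_{A_j}e^{\mu^\top y}\gamma(dy).
\]
The $E_j$ are linearly independent entire functions of exponential type. The $u_j$ are non-constant, so $k=1$. If $d=1$, Lemma~\ref{lem:model} shows that $m$ is free of $z$, and (a) holds. Let $d\ge2$, and use (F1) to write $u_j=g_j\circ\theta$.

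Fix a real point $a$ at which $\nabla(E_2/E_1)\ne0$, and a real unit vector $e$ not orthogonal to this gradient. Put $\vartheta(t)=\theta(a+te)$. Then
\begin{equation}\label{eq:comp}
g_1(\vartheta(t))=e^{-t^2/2}E(t),
\end{equation}
where $E\not\equiv0$ has exponential type. Suppose that $g_1(w)\ne0$. The solutions of $\vartheta(t)=w$, counted with multiplicity, are among the zeros of $g_1(w)E_2-g_2(w)E_1$ on the line $a+\C e$. This function has exponential type and does not vanish identically there. By Jensen's formula and (F2), $\vartheta$ has order at most one.

Suppose that $\vartheta$ is transcendental. By (F3) and (F4), the components of $\{|g_1|\le1\}$ are bounded. In the sector $|\arg t|\le\pi/8$, equation \eqref{eq:comp} gives $|g_1(\vartheta(t))|\le e^{-|t|^2/4}$ for large $|t|$. So $\vartheta$ is bounded in the sector. Its cluster set at infinity there is connected and consists of zeros of $g_1$, so it is a single zero $w_0$. If $j$ is the multiplicity of $w_0$, then $|\vartheta(t)-w_0|=O(e^{-|t|^2/(4j)})$ in the sector. As $\vartheta$ has order at most one, the mean of $\log|\vartheta-w_0|$ over $|t|=R$ tends to $-\infty$. This contradicts subharmonicity.

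Thus $\vartheta$ is a polynomial of some degree $n\ge1$. By \eqref{eq:comp}, $g_1$ has order $2/n$, and its zeros have convergence exponent at most $1/n$. Hadamard's theorem gives $g_1=e^Qg_0$, where $Q$ is a polynomial of degree $2/n$ and $g_0$ has order at most $1/n$. So $n\in\{1,2\}$, and $n$ does not depend on $e$. The admissible directions $e$ form an open subset of the sphere, so $\theta$ is a polynomial of degree $n$.

By \eqref{eq:comp}, $\exp(Q(\vartheta(t))+t^2/2)$ has order at most one. Hence the quadratic polynomial $Q\circ\theta$ has leading part $-\mu^\top\mu/2$. For $d\ge2$ this is not the square of a complex linear form, so $n=2$ and $Q$ is affine. Therefore $u_1$ is a function of $(\mu-c)^\top(\mu-c)$ for some $c\in\C^d$. On a dense open subset of $\R^d$, the gradient of $u_1$ is real, non-zero and a complex multiple of $\mu-c$. This forces $\operatorname{Im}c=0$. Thus $|\cdot-c|^2\in\B$, and $|m(x,z)-c|$ is free of $z$ by Lemma~\ref{lem:model}. The regular map $y\mapsto|y-c|$ then isolates the effect, so (a) holds.

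\emph{Form of $T$.} If $\dim V=1$, use \eqref{eq:lin}. If $\dim V\ge2$, the spheres of $V$ are connected. As $\A_m$ has rank one and contains $|\tilde y|^2$, each of its elements is constant on these spheres. So $T=|\tilde y|^2$.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Otherwise the supremum tends to zero along a sequence $f_n$ in the class. Subtract $f_n(0)$ and pass to a locally uniform limit $f$. Testing against bounded continuous functions shows that $f$ isolates the effect. Volume is upper semicontinuous under Hausdorff convergence of compact sets. So $f$ satisfies the volume bound, and each of its blow-downs maps the closed unit ball onto a set of volume at least $\kappa$. Thus $f$ is regular, contrary to Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fisher}]
On the set $\mathcal R$ of Lemma~\ref{lem:model}, $I-\Pi_{x,z}$ projects onto $\D(m)$. Hence $I(x,z)=J^\top G^{-1}J$, with $J=\partial_x(U\circ m)$ and $G_{ij}=\Gamma(u_i,u_j)\circ m$. Both matrices are free of $z$ by Lemmas~\ref{lem:model} and \ref{lem:laplace}.
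\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
We use the following theorem of Cartan and M\"unzner \citep{munzner,cecil}. Let $a$ be smooth near a point of a unit sphere of dimension at least two. Suppose that its spherical gradient is non-zero, and that the squared norm of this gradient and the spherical Laplacian of $a$ are functions of $a$. Then near that point the level sets of $a$ are those of a Cartan--M\"unzner polynomial of degree $1,2,3,4$ or $6$.

By \eqref{eq:lin} we may assume $\dim V\ge3$. Choose $a\in\A_m$, homogeneous of degree $j$ and non-constant on the unit sphere of $V$. On that sphere the two quantities above are
\[
|\nabla a|^2-j^2a^2\qquad\text{and}\qquad\Delta a-j(j+\dim V-2)a .
\]
Both belong to $\A_m$, which has rank two. Near a non-critical point on the sphere they are therefore functions of $a$. The resulting polynomial $F$ satisfies $\nabla F\in\D$ on an open set, so $F\in\A_m$.

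Let $n=\deg F$. On the unit sphere the squared spherical gradient of $F$ is $n^2(1-F^2)$. The level sets of $(|\tilde y|^2,F)$ with $|F|<|\tilde y|^n$ are thus regular, and they are connected. Since $\A_m$ has rank two, each of its elements is constant on them. By continuity it is constant on the remaining level sets as well. So $T=(|\tilde y|^2,F)$.

Conversely, given $F$, choose a chart $m$ near a regular point such that $(|m(x,z)|^2,F(m(x,z)))=x$. The defining equations of $F$ and Euler's identity make $\R[|y|^2,F]$ stable under $\Delta$. By Lemma~\ref{lem:average}, the regular map $(|y|,F(y)/|y|^{n-1})$ isolates the effect. The previous paragraph then identifies $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
By \eqref{eq:lin}, it suffices to show that $\dim V\le q$.

In the additive model, differentiating $|\Pi m-c|^2$ in $z$ gives
\[
(\Pi\mathbf Bx+\Pi\psi(z)-c)^\top\Pi\partial_z\psi(z)=0\qquad\text{for all }x\in\mathcal X .
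\]
The range of $\Pi\partial_z\psi(z)$ is therefore orthogonal to $\Pi\psi(z)-c$. It also lies in the orthogonal complement $V_1$ of $\operatorname{range}\Pi\mathbf B$ in $V$. By Assumption~\ref{ass:rank}, it equals $V_1$ on a non-empty open set of $z$. On that set the $V_1$-component of $\Pi\psi(z)-c$ vanishes, while its derivative is onto $V_1$. Hence $V_1=\{0\}$ and $\dim V\le q$.

Now let $f$ be part of a homeomorphism, so that its fibres are homeomorphic to $\R^{d-q}$. Take $a_1=|\tilde y|^2,a_2,\dots,a_q\in\A_m$ with gradients independent at some point. By Sard's theorem, $(a_1,\dots,a_q)$ has a non-empty regular level set in $V$. A component $L$ of this set is a compact manifold without boundary, of dimension $\dim V-q$. All of $\A_m$ is constant on $L$. So $L\times V^\perp$ is a closed subset of a fibre of $f$, and it is a manifold of dimension $d-q$. By invariance of domain it is the whole fibre. Hence $L$ is contractible. A contractible compact manifold without boundary is a point, so $\dim V=q$.
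\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
By Theorem~\ref{thm:main}, the critical function of any competing test is almost everywhere a function of $T$. The Gaussian and non-central $\chi^2$ families have monotone likelihood ratio in $\tau$, so the Karlin--Rubin theorem \citep[Sec.~3.4]{lehmann} applies.
\end{proof}

\end{document}
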